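# The Detection Boundary for Hazard Plots When Centres Close Early

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalised local hazard plots detect departures of order $n^{-1/2}$ from a parametric Cox model of fixed dimension. This paper determines how much of that power any method can keep when each of $p$ centres, of $m$ individuals, has its own constant hazard rate and may be closed by an unknown stopping rule. Such censoring leaves the likelihood unchanged. Let $p\to\infty$ and $m/\log p\to\infty$, and consider smooth alternatives under which the centre levels approach a common value and centres close at random, at a positive rate. For tests that are valid under all stopping rules, the smallest departure detectable uniformly over these levels has order $(m\log p)^{-1/2}$ instead of $(mp)^{-1/2}$. We find the exact constant. Below the boundary we construct stopping rules under which constant hazards imitate the alternative. Above it, a single test detects all the alternatives considered. It follows that the Type B plot can diverge under a correct model, however slowly $p$ grows. If closure may depend on the data under the alternative too, sufficiently small trends of order $m^{-1/2}$ can be imitated exactly, for every $m$ and $p$.

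**Key words:** *counting processes, detection boundary, goodness of fit, noninformative censoring, normalised local hazard plots, optional stopping, parametric Cox model*

## 1. Introduction and summary

This paper asks how far the normalised local hazard (NLH) plots of Hjort and Lumley (1993) can be taken. These plots compare nonparametric and parametric hazard estimates on a scale where each value is approximately standard normal under the model. They are designed for noninformative censoring, cover the parametric Cox model, and respond to departures of order $n^{-1/2}$.

The underlying theory, in Hjort (1990), has a fixed number of parameters and at-risk proportions with non-random limits. Since noninformative censoring does not alter the likelihood, one might hope to remove these two conditions by correcting the centring and scale of the plots. We show that no correction can do so without loss of power, and we determine the loss.

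Our framework has $p$ centres with $m$ individuals in each, so that $n=mp$. Life-times are independent, with hazard rate
$$\theta_k h(s),\qquad 0\le s\le1,\tag{1.1}$$
in centre $k$. The model to be checked is $h=1$, with unknown positive levels $\theta_k$. This is the exponential regression model of Hjort and Lumley's section 4, with centre indicators as covariates.

Let $N_k$ and $Y_k$ be the counting and at-risk processes of the uncensored life-times in centre $k$. The centre closes at time $c_k$, and everyone still at risk there is then censored. We observe $N_k$ on $[0,c_k\wedge1]$, and we observe $c_k$ if $c_k\le1$.

Let $\mathcal H$ be the class of laws for which $h=1$ and each $c_k$ is a stopping time. The filtration is generated by $N_1,\ldots,N_p$ and a randomiser independent of the life-times. Each fixed set of such rules gives independent and noninformative censoring in the sense of Andersen, Borgan, Gill and Keiding (1993, chapter III), referred to below as ABGK. The *size* of a test is the supremum of its rejection probability over $\mathcal H$.

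For the alternatives, fix $\theta>0$, a non-constant $\phi\in C^1[0,1]$ with $\phi(0)=0$, and a continuous positive function $r$ on $[0,1]$. Put $R(t)=\int_0^t r\,ds$. A *random closure alternative* of amplitude $\varepsilon$ is a sequence of laws for which
$$h(s)=\exp\{\varepsilon\phi(s)\},\qquad \max_k|\theta_k-\theta|\to0,\tag{1.2}$$
and the $c_k$ are i.i.d. with hazard rate $r$, independently of the life-times. Define
$$\sigma(a,b)^2=\min_{x}\int_a^b\{\phi(s)-x\}^2\theta e^{-\theta s}\,ds,\qquad
\rho=\sup_{0\le a<b\le1}\frac{\sigma(a,b)}{R(b)-R(a)}.\tag{1.3}$$
Here $\sigma(a,b)^2$ is the information per individual about the amplitude when only $[a,b]$ is used and the level is unknown. We have $0<\rho<\infty$.

**Theorem 1.** *Let $p\to\infty$, $m/\log p\to\infty$ and $\varepsilon=(2m\log p)^{-1/2}$.*

*(a) If $\rho<1$, then for every sequence of tests there is a random closure alternative along which $\limsup(\text{power}-\text{size})\le0$. This remains true when $\mathcal H$ is reduced to laws with independent centres, levels tending uniformly to $\theta$, and closure intensities between two suitable positive constants.*

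*(b) There is a sequence of tests, not depending on $\phi$, $r$ or $\theta$, with size at most $(\log p)^{-1/4}$ and with power tending to one against every random closure alternative that has $\rho>1$.*

Since $\rho$ is homogeneous in $\phi$, the critical amplitude for a given shape is
$$\frac{1}{\rho\sqrt{2m\log p}}=\frac1{\rho\sqrt n}\Bigl(\frac{p}{2\log p}\Bigr)^{1/2}.\tag{1.4}$$
For model checking, therefore, $p$ centres are worth only of the order of $\log p$ centres. Censoring under the alternative is completely random here. The loss comes from requiring the test to be valid if it is not.

Section 2 gives an identity that converts a time trend into a closure intensity, and uses it for an example of exact imitation. Parts (a) and (b) of the theorem are proved in sections 3 and 4. Section 5 shows that the $n^{-1/2}$ rate returns if closure is known to ignore the data, and that the Type B plot can diverge otherwise. Section 6 contains supplementary remarks and comparisons with earlier work, and section 7 treats the Gompertz alternative.

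## 2. Closure rules that imitate a trend

In this section and the next we study one centre and drop the index $k$. Write $\mathcal F_s$ for its uncensored history up to time $s$. Relative to the law with unit hazard rate, this history has likelihood
$$\ell_s(\lambda,h)=\prod_{t_i\le s}\{\lambda h(t_i)\}\,\exp\Bigl\{-\int_0^sY(\lambda h-1)\,du\Bigr\}$$
when the hazard rate is $\lambda h$. The $t_i$ are the failure times.

A predictable closure intensity $\tilde r_s\ge0$ defines a stopping rule: close when $\int_0^s\tilde r_u\,du$ reaches an independent unit exponential. The observed record then has density $\ell_s\tilde r_s\exp(-\int_0^s\tilde r_u\,du)$ for closure at $s\le1$, and density $\ell_1\exp(-\int_0^1\tilde r_u\,du)$ for no closure. Formulae for intensities are always evaluated on the history just before $s$.

**2.1. The basic identity.** Let $g=\log h$ be continuously differentiable, with $g(0)=0$. Give the level $\lambda$ the gamma density $\pi_0$ with shape $\alpha$ and rate $\beta=\alpha/\theta$. Let $Q$ be the joint law of $\lambda$ and the uncensored history, with expectation $E$, and put $q_s=\int\ell_s(\lambda,h)\pi_0(\lambda)\,d\lambda$.

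Given $\mathcal F_s$, the current hazard rate $\nu=\lambda h(s)$ has a gamma density $\pi_s$, with shape and rate
$$A_s=\alpha+N(s),\qquad B_s=\Bigl(\beta+\int_0^sYh\,du\Bigr)\Big/h(s).$$
Write $\pi_s[F]=\int F(\nu)\pi_s(\nu)\,d\nu$ and $W_s(\nu)=A_s-\nu B_s$. Then $\pi_s[W_s]=0$ and $\pi_s[W_s^2]=A_s$. We claim that
$$\pi_0(\nu)\,\ell_s(\nu,1)\exp\Bigl\{-\int_0^sg'(u)W_u(\nu)\,du\Bigr\}=q_s\pi_s(\nu).\tag{2.1}$$
The right side equals $h(s)^{-1}\pi_0(\nu/h(s))\,\ell_s(\nu/h(s),h)$. The logarithm of its ratio to $\pi_0(\nu)\ell_s(\nu,1)$ is
$$-\alpha g(s)+\sum_{t_i\le s}\{g(t_i)-g(s)\}-\nu\Bigl(B_s-\beta-\int_0^sY\,du\Bigr).$$
This is continuous in $s$, vanishes at zero, and has derivative $-g'(s)W_s(\nu)$ between failures, which proves (2.1).

Now give a centre a constant hazard rate $\nu$ drawn from $\pi_0$, and close it with intensity
$$r(s)+g'(s)W_s(\nu).\tag{2.2}$$
Essentially, this rule monitors observed minus expected failures. By (2.1) and $\pi_s[W_s]=0$, the record formally has the same density as under hazard rate $\lambda h$ with random closure at rate $r$. The obstacle is that (2.2) can be negative.

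**2.2. Exact imitation.** The obstacle is easily removed if the alternative may also have data-dependent closure.

**Theorem 2.** *Let $m\ge1$, $0<r_0\le1$, $g(0)=0$ and $\max|g'|\le r_0/(4\sqrt m)$, with $g\in C^1[0,1]$. Draw the levels independently from $\pi_0$, with $\alpha=m$. There are closure rules, indexed by the level, for which the baseline hazards $e^g$ and $1$ give exactly the same distribution of the observed data, for every $p$. Each centre stays open throughout with probability at least $e^{-2r_0}$.*

*Proof.* Under hazard rate $\lambda h$, use the intensity
$$r^1_s(\lambda)=r_0\{1+W_s(\lambda h(s))^2/m\}^{1/2},$$
and put $\Gamma_s(\lambda)=\int_0^sr_u^1(\lambda)\,du$. Under constant hazard rate $\nu$, use
$$r_s^0(\nu)=\frac{d}{ds}\Bigl\{\int_0^sg'W_u(\nu)\,du+\Gamma_s(\nu/h(s))\Bigr\}
=r^1_s(\lambda)+g'(s)\{W_s(\nu)-\lambda\Gamma_s'(\lambda)\},$$
where $\lambda=\nu/h(s)$.

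To see that $r^0$ is positive, put $x=|W_s(\nu)|/\sqrt m$. Since $h(u)B_u$ increases with $u$ and $A_s\le2m$,
$$|\lambda\Gamma_s'(\lambda)|\le r_0\nu B_s/\sqrt m\le r_0(2\sqrt m+x).$$
Hence $r_s^0\ge r_0\{(1+x^2)^{1/2}-(1+x)/2\}>0$.

By (2.1), the two mixtures have the same density for no closure. Their densities for closure at $s$ differ by
$$g'(s)q_s\,\pi_s\bigl[(W_s-\lambda\Gamma_s')e^{-\Gamma_s}\bigr]
=g'(s)q_s\int_0^\infty\frac{\partial}{\partial\nu}\bigl\{\nu\pi_s(\nu)e^{-\Gamma_s(\nu/h(s))}\bigr\}\,d\nu=0.$$
Finally $E\,r_s^1(\lambda)\le\sqrt3\,r_0$, and Jensen's inequality gives the last assertion. $\square$

## 3. Below the boundary

We now prove Theorem 1(a), where the alternative must keep its random closure. Thus $g=\varepsilon\phi$ and $\rho<1$. We first replace (2.2) by a positive intensity, in such a way that the probability of remaining open changes only for $\nu$ in the far tails of $\pi_s$. We then conceal that change by cancelling its first moments.

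**3.1. Typical paths.** Let $L=\max|\phi'|$ and choose $x_0>1$ with $x_0\rho<1$. Put
$$\zeta=\tfrac12(1-x_0\rho)\min r,\qquad \delta=\min\{1,\zeta/(5L)\},\qquad \alpha=\delta^2m/64.$$
Fix $d$ such that $1/d$ is an integer exceeding $200\theta/\delta^2$.

All statements below are for large $n$. The letter $C$ denotes constants that do not depend on $n$, $\nu$, time or history. On every history, $\alpha\le A_t\le2m$ and $C^{-1}\le B_t/m\le C$. Also $\varepsilon^2m\to0$, $\varepsilon m\to\infty$ and $\varepsilon\log p\to0$.

Set $w_t(\nu)=\varepsilon W_t(\nu)$ for $t\ge0$, and $w_t=0$ for $t<0$. Let $G_s$ be the set of $\nu>0$ for which the following conditions hold at all times up to $s$:

1. $|w_t|\le3$.
2. $|w_t-w_u|\le\delta$ whenever $|t-u|\le d$, negative times included.
3. For $0\le a<b\le s$,
$$-\int_a^b\phi'w\,du\le x_0\sigma(a,b)+L(b-a)(|w_a|+|w_b|+\delta).$$

The set $G_s$ is determined by $\mathcal F_s$ and decreases with $s$.

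**Lemma 1.** *There are a constant $\eta>0$ and events $\Omega_n$ with $Q(\Omega_n^c)\le p^{-1-\eta}$, on which $\lambda h(s)\in G_1$ for every $s\in[0,1]$.*

*Proof.* A gamma variable $X$ with shape $A$ and unit rate satisfies the Chernoff bound
$$\Pr\{|X-A|\ge x\}\le2\exp\{-x^2/(4A)\},\qquad 0\le x\le A.\tag{3.1}$$
Consequently
$$Q\{\varepsilon|\alpha-\beta\lambda|>\delta/4\}\le2p^{-2}.\tag{3.2}$$
Outside this event, $|\lambda-\theta|\le\delta/(4\varepsilon\beta)\to0$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $Y/m$ is uniformly within $(\log p/m)^{1/2}$ of its conditional mean given $\lambda$, except with probability $2p^{-2}$. Let $\Omega'$ be the event that neither exception occurs. On $\Omega'$, we have $\lambda h(t)Y(t)/m\to\theta e^{-\theta t}$ uniformly.

Put $\mu_t=\varepsilon\{N(t)-\lambda\int_0^tYh\,du\}$ and $v(t)=1-e^{-\theta t}$. We use Bernstein's inequality for martingales (van de Geer, 1995). It says that a martingale starting at zero, with jumps bounded by $j$, reaches $x$ while its predictable variation is at most $y$ with probability at most $\exp\{-x^2/(2y+2xj)\}$. For a fixed non-zero step function $f$ and fixed $x>0$, this gives
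$$Q\Bigl\{\sup_t\int_0^tf\,d\mu\ge x,\ \Omega'\Bigr\}\le p^{-x^2/\int f^2dv+o(1)}.\tag{3.3}$$

Divide $[0,1]$ into cells of length $d$. Let $\mu^\circ$ agree with $\mu$ at the grid points and be linear in $v$ on each cell. Let $\Omega_n$ be the part of $\Omega'$ on which

- $\sup|\mu|\le2$;
- on each cell, $\mu$ stays within $\delta/4$ of its value at the left end, and indeed within $\delta/8$;
- $\int(d\mu^\circ/dv)^2\,dv\le x_0^2$.

By (3.3), the first two requirements exclude probability $O(p^{-3})$. For the third, choose $x_1\in(1,x_0)$ and a sufficiently fine finite net of the $L^2(v)$ unit sphere in the space of functions constant on cells. If the requirement fails, then $\int f\,d\mu=\int f\,d\mu^\circ\ge x_1$ for some $f$ in the net. This excludes probability at most $p^{-x_1^2+o(1)}$. Any positive $\eta<\min(1,x_1^2-1)$ will therefore do.

On $\Omega_n$, and for $\nu=\lambda h(s)$,
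$$w_t=\varepsilon(\alpha-\beta\lambda)+\mu_t+\xi_t,\qquad
\xi_t=\varepsilon\lambda\Bigl\{1-\frac{h(s)}{h(t)}\Bigr\}\Bigl(\beta+\int_0^tYh\,du\Bigr).$$
Here $\sup|\xi|\le C\varepsilon^2m\to0$, so conditions 1 and 2 hold.

For condition 3, let $f$ be $\phi$ minus its $v$-average over $[a,b]$. On that interval, $|f|\le L(b-a)$ and $\int f^2dv=\sigma(a,b)^2$. Partial integration gives
$$-\int_a^b\phi'w\,du\le\int_{(a,b]}f\,d\mu+L(b-a)(|w_a|+|w_b|+3\sup|\xi|).$$
By Cauchy–Schwarz, $\int_a^b f\,d\mu^\circ\le x_0\sigma(a,b)$. Since $|\mu-\mu^\circ|\le\delta/4$, a second partial integration gives
$$\Bigl|\int_{(a,b]} f\,d(\mu-\mu^\circ)\Bigr|\le\tfrac34L(b-a)\delta.$$
Condition 3 follows. $\square$

**3.2. Making the intensity positive.** Under (2.2), the formal probability of remaining open is
$$S_s(\nu)=\exp\Bigl\{-R(s)-\int_0^s\phi'w\,du\Bigr\}.$$
Let $w^*$ be $w$ truncated to $[-3,3]$. For every $\nu$ and every history define
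$$Z_t=\zeta t-R(t)-\int_0^t\phi'w^*\,du,\qquad \bar w_t=\frac1d\int_{t-d}^tw_u^*\,du,$$
$$\tilde Z_s=\min_{0\le t\le s}\{Z_t+L(|\bar w_t|-2\delta)^+\},\qquad U_s=\exp(\tilde Z_s-Z_s)-1.$$
These functions of time start at zero and have Lipschitz constants at most $C$. Also $1+U\ge C^{-1}$, and $\tilde Z$ is nonincreasing. For $\nu\in G_s$ and $t\le s$,
$$S_t(1+U_t)=\exp(\tilde Z_t-\zeta t).\tag{3.4}$$
So $S(1+U)$ corresponds on $G_s$ to a closure intensity in $[\zeta,C]$.

**Lemma 2.** *If $\nu\in G_s$ and $|w_s(\nu)|\le\delta$, then $U_s(\nu)=0$.*

*Proof.* Conditions 1 and 2 give $|\bar w_t-w_t|\le\delta$ for $t\le s$. In particular, the term $t=s$ in the minimum equals $Z_s$. For $t<s$, the definitions of $\rho$ and $\zeta$ give
$$x_0\sigma(t,s)\le R(s)-R(t)-2\zeta(s-t).$$
Using condition 3 and $\zeta\ge5L\delta$, we find
$$Z_s-Z_t\le(s-t)\{L(|\bar w_t|+3\delta)-\zeta\}\le L(|\bar w_t|-2\delta)^+.$$
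Hence $\tilde Z_s=Z_s$. $\square$

**3.3. Concealing the change.** Lemma 2 makes the effect of $U$ a small negative power of $p$. With $p$ centres we need $o(1/p)$, so a further correction is required. Put
$$\gamma=\min(\delta^2/20,\eta/10),\qquad \Delta=p^{-\gamma},$$
and fix an integer $J$ with $\gamma(J/2-1)>1$.

Let $I_t$ be the indicator of the event $\pi_t\{U_t\ne0\}\le\Delta^4$. By (3.1),
$$\pi_t\{|w_t|>\delta\}\le2p^{-\delta^2/4}\le\Delta^4/2.$$
By Lemma 1, $E\,\pi_t(G_t^c)\le p^{-1-\eta}$. Lemma 2 and Markov's inequality therefore give
$$Q\{I_t=0\}\le2\Delta^{-4}p^{-1-\eta}.\tag{3.5}$$

Let $\dot U_t$ be the upper left time derivative of $U_t$, redefined as zero where $U_t=0$. This is still a version of the derivative, since a Lipschitz function has derivative zero almost everywhere on its zero set. Let $\Pi_t$ be the orthogonal projection in $L^2(\pi_t)$ onto polynomials in $\nu$ of degree at most $J$. Define
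$$U_t^\perp=U_t-I_t\Pi_tU_t,\qquad \dot U_t^\perp=\dot U_t-I_t\Pi_t\dot U_t.$$
The second is the projected derivative, and need not be the derivative of the first. Set $U$, $\dot U$ and both projected versions to zero at negative times. Our substitute for $U$ is
$$V_s=\int_{s-\Delta}^s\Bigl\{\Bigl(1-\frac{s-t}{\Delta}\Bigr)\dot U_t^\perp+\frac{U_t^\perp}{\Delta}\Bigr\}\,dt.\tag{3.6}$$
It is absolutely continuous, with $V_0=0$ and derivative
$$\dot V_s=\dot U_s^\perp-\frac1\Delta\int_{s-\Delta}^s\dot U_t^\perp\,dt+\frac{U_s^\perp-U_{s-\Delta}^\perp}{\Delta}.\tag{3.7}$$
Without the projections, these two formulae would return $U_s$ and $\dot U_s$ exactly.

Put $z_t(\nu)=(\nu B_t-A_t)/\sqrt{A_t}$. Under $\pi_t$ this is a standardised gamma variable with shape at least $\alpha\to\infty$. Its moments therefore converge, uniformly over histories, to those of a standard normal. In particular, the Gram matrix of $1,z_t,\ldots,z_t^J$ has a bounded inverse. When $I_t=1$, both $U_t$ and $\dot U_t$ have $L^2(\pi_t)$ norm at most $C\Delta^2$. Hence
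$$|I_t\Pi_tU_t|+|I_t\Pi_t\dot U_t|\le C\Delta^2(1+|z_t|)^J.\tag{3.8}$$
For $\nu\in G_s$ and $t\le s$, condition 1 gives $|z_t|\le C(\log p)^{1/2}$, so that
$$|V_t-U_t|+|\dot V_t-\dot U_t|\le C\Delta(\log p)^{J/2}\to0.\tag{3.9}$$

We can now specify the rule. A centre with constant hazard rate $\nu$ closes with intensity
$$\tilde r_s(\nu)=r(s)+\phi'(s)w_s(\nu)-\frac{\dot V_s(\nu)}{1+V_s(\nu)},\tag{3.10}$$
provided that $1+V_s>0$ and that this number lies in $[\zeta/2,C_0]$. Otherwise its intensity is $\zeta$.

By (3.4) and (3.9), a sufficiently large constant $C_0\geq\zeta$ ensures that (3.10) applies at almost every $t\le s$ whenever $\nu\in G_s$. For such $\nu$, the probability of remaining open at $s$ is $S_s(1+V_s)$. For almost every $s$, the corresponding closure density is $S_sM_s$, where
$$M_s=(1+V_s)\{r(s)+\phi'(s)w_s\}-\dot V_s.$$

**3.4. Orthogonality over short intervals.** The terms in $V_s$ were made orthogonal to polynomials at times slightly before $s$. The next lemma shows that this is enough.

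**Lemma 3.** *Let $0\le t\le s\le\min(t+\Delta,1)$. Suppose that $F(\nu)$ is determined by $\mathcal F_t$ and is orthogonal in $L^2(\pi_t)$ to all polynomials of degree less than $J$. Then*
$$E\bigl\{|\pi_s[F]|\bigm|\mathcal F_t\bigr\}\le C\Delta^{J/2}\pi_t[F^2]^{1/2}.$$

*Proof.* Condition on $\mathcal F_t$ and write $A,B,z$ for $A_t,B_t,z_t(\nu)$. Put $\tau=h(s)/h(t)=1+O(\varepsilon\Delta)$. The conditional density of $\lambda h(s)$ is $\pi_t(\nu)\tau^{-A}\exp\{\nu B(1-1/\tau)\}$.

Let $\ell(\nu)$ be the likelihood of the history on $(t,s]$ under hazard rate $\nu h(\cdot)/h(s)$, relative to unit hazard rate. Set
$$\Psi(\nu)=\tau^{-A}\exp\{\nu B(1-1/\tau)\}\,\ell(\nu).$$
Let $\|\cdot\|$ be the $L^1$ norm over such histories under unit hazard rate. By Bayes' formula, the expectation to be bounded equals $\|\int F\Psi\pi_t\,d\nu\|$.

For each history, $\Psi$ is an entire function of $\nu$, and hence of $z$. For complex $\nu$,
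$$|\ell(\nu)|\le\ell(|\nu|)\exp\{2m\Delta(|\nu|-\operatorname{Re}\nu)\},\qquad \|\ell(|\nu|)\|=1.$$
Moreover $\nu B=A+\sqrt A\,z$, and $1-1/\tau-\log\tau\le0$. It follows that
$$\|\Psi(\nu)\|\le\exp\{C\Delta|z|+2m\Delta(|\nu|-\operatorname{Re}\nu)\}.\tag{3.11}$$
The inequality $|1+y|\le1+\operatorname{Re}y+|y|^2/2$ gives $|\nu|-\operatorname{Re}\nu\le|z|^2/(2B)$. Thus $\|\Psi\|\le C$ on the circle $|z|=\Delta^{-1/2}$. By Cauchy's formula, the coefficient of $z^j$ in $\Psi$ has norm at most $C\Delta^{j/2}$.

Let $\Psi_J$ be the sum of the Taylor terms of degree less than $J$. For real $\nu>0$,
$$\|\Psi-\Psi_J\|\le C(\sqrt\Delta\,|z|)^Je^{C\Delta|z|}.$$
When $\sqrt\Delta\,|z|\le\frac12$, this follows by summing the remaining terms. Otherwise, bound $\Psi$ by (3.11), whose last term now vanishes, and bound $\Psi_J$ term by term.

By orthogonality, $\int F\Psi_J\pi_t\,d\nu=0$. Since $\pi_t[z^{2J}e^{2C\Delta|z|}]$ is bounded, Cauchy–Schwarz completes the proof. $\square$

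**3.5. The total variation distance.** Let $P^{\rm obs}$ be the law of one centre's record when its constant hazard rate is drawn from $\pi_0$ and the rule of 3.3 is used. Let $Q^{\rm obs}$ be its law under $Q$ with random closure at rate $r$.

The density of $Q^{\rm obs}$ for closure at $s$ is $e^{-R(s)}q_sr(s)$. Retaining only $\nu\in G_s$ and using (2.1), we see that the density of $P^{\rm obs}$ is at least $e^{-R(s)}q_s\pi_s[1_{G_s}M_s]$. The same comparison holds for no closure, with $1$ and $1+V_1$ in place of $r(s)$ and $M_s$. Total variation is the integral of the positive part of the difference between the densities, so
$$\mathrm{TV}(Q^{\rm obs},P^{\rm obs})\le\int_0^1E\bigl|r(s)-\pi_s[1_{G_s}M_s]\bigr|\,ds+E\bigl|1-\pi_1[1_{G_1}(1+V_1)]\bigr|.\tag{3.12}$$

Fix $s$. The event $\pi_s(G_s)=0$ has probability at most $p^{-1-\eta}$, and contributes at most $Cp^{-1-\eta}$ to the integrand. Off this event we use $\pi_s[w_s]=0$ to write
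$$r(s)-\pi_s[1_{G_s}M_s]=\pi_s[1_{G_s^c}M_s]-\pi_s[V_s(r+\phi'w_s)-\dot V_s].\tag{3.13}$$

Consider the first term on the right. With $\tau=h(s)/h(t)$,
$$z_t(\lambda h(s))=\tau z_t(\lambda h(t))+(\tau-1)\sqrt{A_t}.$$
This has bounded $Q$-moments of every fixed order, and so does $w_s(\lambda h(s))$. By (3.6)–(3.8), the same is true of $\Delta M_s(\lambda h(s))$. Hölder's inequality and Lemma 1 give
$$E\,\pi_s[1_{G_s^c}|M_s|]\le E\{1_{\Omega_n^c}|M_s(\lambda h(s))|\}\le C\Delta^{-1}p^{-1-\eta/2}.$$

The second term in (3.13) is a combination of quantities $\pi_s[F]$ and $\pi_s[Fw_s]$, with non-random weights of total absolute mass at most $C/\Delta$. Here $F$ is $U_t^\perp$ or $\dot U_t^\perp$ for some $t\in[(s-\Delta)^+,s]$.

If $I_t=0$, both quantities are bounded by $C$, and (3.5) applies.

If $I_t=1$, then $F$ and $Fw_t$ are orthogonal to polynomials of degree less than $J$, and their $L^2(\pi_t)$ norms are bounded by (3.8). Furthermore,
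$$w_s(\nu)=(B_s/B_t)\,w_t(\nu)+\omega_{s,t},$$
where $\omega_{s,t}$ does not depend on $\nu$. Evaluating at any point of the non-empty set $G_s$ shows that $|\omega_{s,t}|\le C$. Thus $|\pi_s[Fw_s]|\le C|\pi_s[Fw_t]|+C|\pi_s[F]|$, and Lemma 3 applies to $I_tF$ and $I_tFw_t$.

The last term of (3.12) is bounded in the same way, with no terms involving $w_s$ or $\dot V_s$. By the choice of $\gamma$ and $J$,
$$\mathrm{TV}(Q^{\rm obs},P^{\rm obs})\le C\Delta^{-1}\bigl(p^{-1-\eta/2}+\Delta^{-4}p^{-1-\eta}+\Delta^{J/2}\bigr)=o(1/p).\tag{3.14}$$

For $p$ independent centres, the distance between the two mixtures therefore tends to zero. Condition both mixtures on all levels lying within $\delta/(4\varepsilon\beta)=o(1)$ of $\theta$. By (3.2), this changes each by at most $2/p$. One is now a mixture over the reduced null class, and the other is a mixture of random closure alternatives. The average power of any test is thus at most its size plus $o(1)$, and some choice of levels gives power no greater than the average. This proves Theorem 1(a). $\square$

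## 4. Above the boundary

Closure can remove centres, but it cannot increase the number that display a given pattern on $[a,b]$. We shall look for a pattern that is more frequent under the alternative, even after closures, than it could be under the model with no closures in $[a,b]$.

**4.1. The test.** Consider quadruples $(a,b,K,y_0)$, where $0\le a<b\le1$ and $y_0>0$ are rational. The weight $K$ is a step function on $(a,b]$ with rational values and break points, satisfying $\int_a^bK\,ds=0$. Fix an enumeration of these quadruples. Among the first $\lfloor(\log p)^{1/4}\rfloor$, use those with $\max|K|\le\varepsilon my_0/2$. Every quadruple is then used for all large $n$.

For each quadruple used, define
$$j_k(s)=\frac{K(s)\,1\{Y_k(s)\ge y_0m\}}{\varepsilon Y_k(s)},\qquad
\Lambda_k=1\{Y_k(b)\ge y_0m\}\prod_{a<t_i\le b}\{1+j_k(t_i)\}.$$
The product runs over failures in centre $k$, and $0/0=0$. Apart from the indicators, $\Lambda_k$ is the product integral of a weighted Nelson–Aalen contrast on $[a,b]$. The statistic
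$$T=\frac1p\sum_{k=1}^p\Bigl[\min\Bigl(\Lambda_k,\frac p{\log p}\Bigr)1\{c_k\ge b\}-1\{c_k>a\}\Bigr]\tag{4.1}$$
can be computed from the observed data. We reject the model if $T>(\log p)^{-1/4}$ for some quadruple used.

**4.2. Size.** Since $|j_k|\le\frac12$, the likelihood formula for counting processes (ABGK, section II.7) shows that
$$\Lambda_k^*=\prod_{a<t_i\le b}\{1+j_k(t_i)\}\,\exp\Bigl(-\theta_k\int_a^bj_kY_kh\,ds\Bigr)$$
is the likelihood ratio for multiplying the failure intensity by $1+j_k$ on $(a,b]$. Its conditional mean at time $a$ is one. Also
$$\Lambda_k=1\{Y_k(b)\ge y_0m\}\,\Lambda_k^*\exp\Bigl(\frac{\theta_k}\varepsilon\int_a^bKh\,ds\Bigr).\tag{4.2}$$
Under $\mathcal H$ the last factor is one, whatever the level.

Condition on the randomiser and on all histories up to $a$. This fixes the set of centres with $c_k>a$. The $\Lambda_k$ are defined from uncensored life-times, so they are conditionally independent, with means at most one. Now
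$$T\le\frac1p\sum_{k:\,c_k>a}\{\min(\Lambda_k,p/\log p)-1\}.$$
The right side has conditional mean at most zero and conditional variance at most $1/\log p$. By Chebyshev's inequality, each quadruple rejects with probability at most $(\log p)^{-1/2}$. The size is therefore at most $(\log p)^{-1/4}$.

**4.3. Power.** Suppose $\rho>1$. By continuity there are rational $a<b$ and $x\in(0,1)$ with $x\sigma(a,b)>R(b)-R(a)$. Let $\bar\phi$ be the minimising constant in (1.3). The function $K(s)=xe^{-\theta s}\{\phi(s)-\bar\phi\}/\sigma(a,b)$ integrates to zero over $[a,b]$ and satisfies
$$\theta\int_a^bK^2e^{\theta s}\,ds<1,\qquad \theta\int_a^bK\phi\,ds>R(b)-R(a).\tag{4.3}$$
Replace it by a rational step function with the same three properties, and take a positive rational $y_0<e^{-\theta}$.

Consider centre $k$ under the alternative tilted by $\Lambda_k^*$. All limits that follow are uniform in $k$. Each individual at risk has intensity $\theta+o(1)$. Comparison with constant hazards slightly above and below $\theta$ shows that $Y_k(s)/m\to e^{-\theta s}$ uniformly in probability. In particular, $Y_k(b)\ge y_0m$ with probability tending to one.

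On this event, $\sum\log\{1+j_k(t_i)\}$ has compensator
$$\theta_k\int_a^bY_kh(1+j_k)\log(1+j_k)\,ds
=\frac{\theta_k}{\varepsilon}\int_a^bKh\,ds+\{1+o(1)\}\,\theta\int_a^b\frac{K^2}{2\varepsilon^2Y_k}\,ds.$$
The first term tends to $\theta\int K\phi\,ds$, and the martingale part has variance $O(\log p)$. Hence
$$\frac{\log\Lambda_k}{\log p}\to\theta\int_a^bK^2e^{\theta s}\,ds<1$$
in tilted probability. So $0<\Lambda_k\le p/\log p$ with tilted probability tending to one.

By (4.2), both $\Lambda_k$ and its truncated version have means tending to $\exp(\theta\int K\phi\,ds)$ under the alternative itself. The summands of (4.1) are independent and have variances $O(p/\log p)$. It follows that
$$T\to\exp\Bigl\{\theta\int_a^bK\phi\,ds-R(b)\Bigr\}-\exp\{-R(a)\}$$
in probability. The limit is positive by (4.3), which proves Theorem 1(b). $\square$

## 5. Consequences for NLH plots

**5.1. Closure that ignores the data.** The number of parameters alone does not cause the loss in (1.4). Suppose the closure times are known to be independent of the life-times, and condition on them. Let $(t_i,\delta_i)$ be the observed times and failure indicators in centre $k$. For $m\ge2$, put
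$$X_k=m^{-3/2}\sum_{i\ne j}\Bigl\{\phi(t_i)\delta_i\,t_j-\delta_j\int_0^{t_i}\phi\,ds\Bigr\}.$$
Up to scale, this is the centre's Type C residual with weight $\phi$, multiplied by its total time at risk and with the diagonal terms removed.

Let $y$ be the survival function in the centre. The mean of $X_k$ is
$$\frac{(m-1)\theta_k}{2\sqrt m}\int_0^{c_k\wedge1}\!\!\int_0^{c_k\wedge1}\{\phi(s)-\phi(u)\}\{h(s)-h(u)\}\,y(s)y(u)\,ds\,du.$$
It is zero under the model. Under (1.2) with $0<\varepsilon\le1$ it is nonnegative, and it is at least $C^{-1}\sqrt m\,\varepsilon$ when $c_k\ge1$. Changing one observation changes $X_k$ by at most $C/\sqrt m$, so its variance is bounded, by the Efron–Stein inequality.

Thus $p^{-1/2}\sum_kX_k$ is bounded in probability under the model, uniformly over levels and closure times. It diverges under random closure alternatives whenever $p\to\infty$ and $\sqrt n\,\varepsilon\to\infty$. Allowing stopping rules therefore accounts for the whole factor $(p/\log p)^{1/2}$ in (1.4).

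**5.2. The Type B plot under a correct model.** Fix $t\in(0,1)$, and let $x_k$ be the fraction of centre $k$'s observed time at risk that falls before $t$. In our setting, the Type B plot of Hjort and Lumley's section 4 becomes
$$\mathrm{NLH}_B(t)=\frac{\sum_k\{N_k(t\wedge c_k)-x_kN_k(1\wedge c_k)\}}{\{\sum_kN_k(1\wedge c_k)\,x_k(1-x_k)\}^{1/2}}.\tag{5.1}$$

**Corollary.** *Let $p\to\infty$ and $m/\log p\to\infty$. There is a sequence of laws in $\mathcal H$, with independent centres and bounded closure intensities, under which $\mathrm{NLH}_B(t)\le-C^{-1}(p/\log p)^{1/2}$ with probability tending to one.*

*Proof.* Take $\varepsilon$ as in Theorem 1 and $\phi$ linear and increasing, with slope small enough that $\rho<1$. Work first under a random closure alternative, conditionally on the closure times. Centres with $c_k\le t$ contribute zero to the numerator.

For $c_k>t$, the contribution divided by $m$ is bounded. It is a function of four averages of bounded i.i.d. variables, and is uniformly smooth near their means. By Taylor expansion, its variance is $O(1/m)$ and its mean is
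$$-\theta_k\,\frac{\int_0^t\int_t^{c_k\wedge1}\{h(u)-h(s)\}\,y(s)y(u)\,du\,ds}{\int_0^{c_k\wedge1}y\,ds}+O(1/m).$$
The leading term is nonpositive, and is at most $-C^{-1}\varepsilon$ when $c_k\ge1$.

Since $m\varepsilon\to\infty$ and $\sqrt n\,\varepsilon\to\infty$, the numerator of (5.1) is at most $-C^{-1}n\varepsilon$ with probability tending to one. The denominator is at most $\sqrt n$. By section 3.5 the same event has probability tending to one under the null mixture, and hence along some sequence of its components. $\square$

Here $p$ may grow arbitrarily slowly compared with $n$. There is no conflict with the theory for fixed $p$ and non-random limiting at-risk proportions.

## 6. Concluding remarks

**6A. The sense in which censoring is noninformative.** The rule (3.10) contains a benchmark $\nu$. For a fixed benchmark it is an ordinary stopping rule, and its factor in the likelihood does not involve the hazard parameters. Our least favourable laws are those where each centre's benchmark equals its true level. A test valid for all levels and all rules must cover these laws. If the levels are instead treated as frailties, assumed independent of the rules, then the null class is smaller and our lower bound does not apply.

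**6B. Earlier work.** Growing numbers of nuisance parameters go back to Neyman and Scott (1948), and nonidentifiability under dependent censoring to Tsiatis (1975). Section 5.1 shows that the first does not explain (1.4), and the censoring here is independent in the counting process sense. Wang, Qin and Chiang (2001) estimate the shape of a recurrent event rate at the root-$n$ rate when censoring depends on a frailty but, given the frailty, not on the events.

Dependence on both the unit effect and the past is called heterogeneous feedback in econometrics. For a fixed number of periods, Bonhomme, Dano and Graham (2023) show that it can destroy identification in binary choice models. Their 2025 paper finds positive information in a multi-spell proportional hazards model with feedback through covariates. Zuchuat (2025) shows that attrition biases fixed effects estimates of duration dependence. Theorem 2 is related to these results, and Theorem 1 gives an exact limit for all tests as the number and size of the centres grow. Lin et al. (2023) find a dimension-dependent cost for estimating one coefficient of a linear model with adaptively chosen covariates. Our covariates are fixed, and only the duration of observation adapts.

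The closest precedent for the logarithmic rate is the realisable contamination model of Ma et al. (2024), where a Gaussian mean is recovered from the tails. Section 4 uses the same principle. In their model, selection may inspect a complete observation and then hide it. A stopping rule cannot anticipate, and everything before closure remains visible, which is why section 3 is needed and why subintervals enter (1.3).

Among the tools, the interpolation in Lemma 1 follows Strassen (1964), and moment matching is a standard lower bound device, as in Cai and Low (2011). Stochastic exponentials of Nelson–Aalen contrasts are used for two-sample tests by de Roos and Jacobs (2026). Checking a model on a subinterval, with parameters fitted there, is proposed in Hjort and Lumley's Remark 8C.

**6C. Scope.** Enlarging the null class preserves the lower bound. It therefore also applies to checks of Weibull, Gompertz or gamma baselines, each of which includes the constant hazard, although its constant need not be sharp for them. Theorem 1 leaves open the case $\rho=1$. It does not cover $m=O(\log p)$, shapes outside $C^1[0,1]$, or closure rates that vanish somewhere. Part (a) concerns the least favourable levels near $\theta$, and makes no claim about the single alternative with all levels equal.

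## 7. An illustration

**Example 7.1. Gompertz departures.** Let $\phi(s)=s$, and let the closure rate $r$ be constant. Then $\sigma(a,b)^2=e^{-\theta a}\sigma(0,b-a)^2$, so the best interval starts at zero. Direct integration gives
$$\rho=\frac1r\max_{0<x\le\theta}\Bigl\{\frac{1-e^{-x}}{x^2}-\frac1{e^x-1}\Bigr\}^{1/2}.$$
Numerically, the expression in braces peaks near $x=1.9$. For larger $\theta$, the boundary is thus determined by the initial interval $[0,1.9/\theta]$ alone. For $\theta=1$ we get $\rho\approx0.224/r$, and the critical Gompertz slope is about
$$3.16\,r/\sqrt{m\log p}.$$
In this asymptotic formula, going from 100 to 10,000 centres of a given size reduces the detectable slope by a factor of $\sqrt2$. The $n^{-1/2}$ rate would give a factor of ten.
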